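# How Fast Can Unlabeled Agents Learn over Multitask Graphs?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider networks whose agents observe different features, have correlated but distinct labels, and broadcast one bit per iteration. Most agents never see a label. We determine how soon they can learn, over all interactive strategies. When each agent must find one relevant feature among $M$ and the labels form a Markov tree, the learning time is asymptotically $(1+R)\log_2 M$. Here $R$ is the resistance between the agent and the labeled node, an edge with label correlation $\rho$ having resistance $\rho^{-2}-1$. Shortly before this time no strategy beats guessing, and shortly after it a simple strategy has vanishing error. For arbitrary graphs and labeled sets with weakly coupled labels, the learning times solve a graph eikonal equation. For general classifiers of VC dimension $d$ on bounded-degree graphs, the minimax time has order $d(1+R)$, with $R$ measured along a shortest path. The lower bounds follow from one principle: until an agent has received enough information to identify its rule, the network behaves as if that agent's data were noise.**

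***Index Terms*—Decentralized classification, semi-supervised learning over graphs, communication constraints, strong converse, eikonal equation.**

## I. Introduction

The agents of a multitask network have separate but related models to learn [1], [2]. When they observe different features, their parameter vectors cannot be compared, and the relation must be expressed through their outputs [3]. Issa, Nassif, Rizk, and Sayed [4] brought this idea to the semi-supervised setting. Their agents exchange scalar predictions $\widehat\gamma_k$ and penalize

$$\sum_{(k,\ell)\in\mathcal E}a_{k\ell}\,\mathbb E f(\widehat\gamma_k-\widehat\gamma_\ell),\qquad f(x)=|x|\ \text{ or }\ f(x)=\tfrac12x^2, \tag{1}$$

where the $a_{k\ell}$ are edge weights. In several of their experiments, almost all agents receive no labels and still benefit from cooperation. The stability theorem of [4] excludes this case, since it requires every agent to be labeled with positive probability. This leaves a basic question open: *under the best possible cooperation, how long does an agent far from the labels need to learn its own rule?*

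Consider a line with a labeled agent at one end, correlation $\rho$ between adjacent labels, and $M$ candidate rules per agent. The labels can be forwarded down the line, but they say little about distant tasks. The agent at distance $D$ then needs about $\rho^{-2D}\log M$ iterations. Alternatively, each agent can learn and then teach its successor, which takes about $D\rho^{-2}\log M$ iterations. We show that the optimal time is

$$\big[1+D(\rho^{-2}-1)\big]\log M, \tag{2}$$

which can be smaller than both by an arbitrarily large factor. Theorem 1 proves this on trees with unequal correlations and dimensions. Theorem 2 treats all graphs and labeled sets under weak coupling, and Theorem 3 treats general classifiers. The main difficulty is the lower bound, because agents may exchange partial knowledge in both directions long before any of them has learned.

Co-training [5] shows that one view can teach a conditionally independent one, but it does not address communication. Recent results on depth in networked learning [6], [7] concern agents that all train on a common label. Between two terminals, the information limits of testing, recognition, and correlation estimation are well understood [8]–[10], and the case $D=1$ of (2) is essentially contained in that literature. For many hops, the closest lower bounds we know concern pointer chasing, either with hidden pointers and few rounds [11] or with unlimited interaction [12]. These are noiseless problems, solved up to constant or larger factors. We know of no earlier determination of learning times in a multi-hop semi-supervised network.

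Section II gives the model and the algorithm. Section III states and proves the theorems, Sec. IV illustrates them, and Sec. V concludes. Logarithms are to base 2, and $x_+=\max\{x,0\}$.

## II. Semi-supervised learning with one-bit messages

The $N$ agents lie on a connected graph with edge set $\mathcal E$. Every iteration brings $m$ new i.i.d. samples. Sample $i$ consists of a label vector $\gamma(i)\in\{\pm1\}^N$ and feature vectors $h_{k,i}$. The agents in a nonempty set $\mathcal L$ observe their own labels $\gamma_k(i)$. Every other agent observes only its own features.

At each iteration, each agent broadcasts one bit to its neighbors. A *strategy* may choose this bit as any function of the agent's data, the bits it has heard, and shared randomness. Computation and memory are unrestricted. An iteration with $B$-bit messages can be simulated by $B$ one-bit iterations. Our lower bounds, divided by $B$, therefore cover any $B$-bit implementation of the algorithm in [4].

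**Assumption 1** *Each label is uniform on $\{\pm1\}$. Given the label vector, the feature vectors are independent, and the law of $h_k$ depends only on $\gamma_k$.*

We write $\rho_{k\ell}=\mathbb E\gamma_k\gamma_\ell$, so that $\mathbb E[\gamma_k\mid\gamma_\ell]=\rho_{k\ell}\gamma_\ell$. The exact results concern the simplest sparse linear classifiers.

**Assumption 2** *Each unlabeled agent $k$ has $M_k=\lceil M^{d_k}\rceil$ binary features, where $d_k>0$. Feature $\theta_k$ equals $\gamma_k$, and the others are independent uniform signs. The unknown indices $\theta_k$ are drawn once, independently and uniformly.*

Under Assumption 2, the network and the label law are fixed and known, and $M\to\infty$. A *schedule* $s$ has $s_k=0$ on $\mathcal L$ and $s_k>0$ elsewhere. It assigns to agent $k$ the deadline $t_k=\lfloor s_k\log M\rfloor$. Let $\mathrm{err}_k$ be the probability that the classifier formed by agent $k$ at iteration $t_k$ mislabels a fresh feature vector $h_k$.

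- The schedule is **achievable** if, for some fixed $m$ and some sequence of strategies, $\mathrm{err}_k\to0$ for all $k\notin\mathcal L$.
- It is **futile** if, for every fixed $m$ and every sequence of strategies, $\mathrm{err}_k\to\frac12$ for all $k\notin\mathcal L$.

Futility also covers strategies in which the whole network works for a single agent.

**Quantizers:** A quantizer $\varphi$ maps a block $x\in\{\pm1\}^\nu$ to one of $2^L$ unit vectors in $\mathbb R^\nu$. For uniform $x$, define its gain and efficiency by

$$g=\mathbb E\langle\varphi(x),x\rangle,\qquad \xi=\frac{g^2}{2L\ln2}. \tag{3}$$

Sending the label itself ($\nu=L=1$) gives $\xi=1/(2\ln2)$. Efficiencies arbitrarily close to one are given by the maximum scheme of [13] (see also [10]). Split the block into $2^L$ equal groups, and select the normalized indicator of the group with the largest sum. As the groups grow, $g$ tends to the expected maximum of $2^L$ independent standard normal variables, which is $(1+o(1))\sqrt{2L\ln2}$ for large $L$.

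**Packets:** Time is divided into frames of $L$ iterations. A packet is the $L$-bit index of a quantized block of samples from the preceding frame. In the *tree version* of the algorithm, all agents use the same block in a given frame, which requires $m\ge\nu/L$. In the *graph version*, they use disjoint blocks, which requires $m\ge N\nu/L$. The schedule determines the origin and the block of every packet, so no headers are needed.

> **Algorithm 1: Forward, then teach**
>
> Initialize $w_k=0$. In every frame, agent $k$ acts as follows.
>
> 1. *Before $t_k$:* It accepts the packet from its parent (tree version) or the packets from its teaching neighbors (graph version). For each packet, with origin $\ell$, block $\mathcal B$, and codeword $z$, it updates
> $$w_k\leftarrow w_k+\rho_{k\ell}\sum_{i\in\mathcal B}z_i\,h_{k,i}. \tag{4}$$
> In the tree version, it also forwards the packet accepted in the previous frame.
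> 2. *At $t_k$:* It fixes $\widehat\theta_k=\arg\max_j[w_k]_j$.
> 3. *After $t_k$:* It teaches, by broadcasting the quantized block of its predictions $[h_{k,i}]_{\widehat\theta_k}$.
>
> Labeled agents teach from the start, using their labels.

Update (4) resembles mutual-information accumulation in relay networks [14]. The present problem differs in three respects. First, there is no common message, since each agent seeks an independent index. Second, the "codebooks" are the agents' data and cannot be designed. Third, we do not restrict what an agent may do before it has learned, and the optimal strategy on trees does use such agents.

## III. Learning-time analysis

### A. Main results

**Assumption 3** *The graph is a tree whose root $0$ is the only labeled agent. The label of $k$ is that of its parent $p(k)$, flipped independently with probability $(1-\rho_k)/2$, where $0<\rho_k\le1$. With $d_0=0$, the dimensions satisfy $d_k\ge\rho_k^2d_{p(k)}$.*

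The last condition holds, for example, when all unlabeled agents have the same number of features. Let $\mathcal P_k$ be the path from the root to $k$, including $k$ and excluding the root.

**Theorem 1 (Trees)** *Under Assumptions 1–3, let*

$$\tau_k=d_k+\sum_{j\in\mathcal P_k}d_j\,\frac{1-\rho_j^2}{\rho_j^2}. \tag{5}$$

*(a) For every $c>1$, Algorithm 1 achieves the schedule $c\tau$. For $c>2\ln2\approx1.39$, it does so with $m=1$ and with single labels or predictions as messages.*

*(b) For every $0<c<1$, the schedule $c\tau$ is futile. This remains true if arbitrarily many samples are given to the agents in advance.*

**Assumption 4** *Let $a_{k\ell}=a_{\ell k}$ be positive on edges and zero elsewhere. The label law belongs to a family satisfying, as $\beta\downarrow0$,*

$$p_\beta(\gamma)=2^{-N}\Big(1+\beta\sum_{(k,\ell)\in\mathcal E}a_{k\ell}\gamma_k\gamma_\ell+O(\beta^2)\Big). \tag{6}$$

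The main example is the Ising law $p_\beta(\gamma)\propto\exp\big(-\beta\sum a_{k\ell}f(\gamma_k-\gamma_\ell)\big)$, which is the prior expressed by either regularizer in (1).

**Theorem 2 (Arbitrary graphs and labeled sets)** *Under Assumptions 1, 2, and 4, let $u$ solve*

$$\sum_{\ell}a_{k\ell}^2\,(u_k-u_\ell)_+=d_k\quad(k\notin\mathcal L),\qquad u_k=0\quad(k\in\mathcal L). \tag{7}$$

*There is a constant $C$ such that, for all sufficiently small $\beta>0$, the schedule $(1+C\beta)u/\beta^2$ is achievable and the schedule $(1-C\beta)u/\beta^2$ is futile.*

Equation (7) is the $p$-eikonal equation with $p=1$, which Calder and Ettehad studied as a robust substitute for graph distance. On a connected graph it has a unique solution, and this solution is positive outside $\mathcal L$ [15, Thm. 2.12].

For the last result, let $D_k$ be the hop distance from $k$ to $\mathcal L$. Let $\Delta$ be the maximum degree, fix $0<\rho<1$, and set $R_k=D_k(\rho^{-2}-1)$.

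**Theorem 3 (General classifiers)** *Consider all problems that satisfy Assumption 1, have $\rho_{k\ell}\ge\rho$ on every edge, and give each unlabeled agent a known class of VC dimension at most $d$ containing a perfect classifier.*

*(a) For $\epsilon,\delta\in(0,1)$, there is a strategy with $m=1$, requiring no further knowledge of the distributions, with the following guarantee. With probability at least $1-\delta$, every agent $k$ has error at most $\epsilon$ by iteration*

$$C_0\Big[\big(d+\log\tfrac N\delta\big)\Big(R_k+\frac1{\rho^2\epsilon^2}\Big)+D_k\Big], \tag{8}$$

*where $C_0$ is universal.*

*(b) For every graph and labeled set there are such problems, indexed by $d\to\infty$, on which every strategy has $\mathrm{err}_k\to\frac12$ at iteration $\lfloor c\,d(1+R_k)/\Delta\rfloor$, for all $k\notin\mathcal L$ and $0<c<1$.*

Since $\rho^{-2}\le1+R_k$, the minimax time for fixed accuracy, bounded degree, and large $d$ is $\Theta(d(1+R_k))$. Model complexity and distance therefore multiply.

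### B. Achievability in Theorems 1 and 2

**Lemma 1** *Suppose that the packets used by each unlabeled agent $k$ describe disjoint blocks, and that $(b_{k\ell}+o(1))\log M$ of their bits originate at $\ell$. If $\xi\sum_\ell\rho_{k\ell}^2b_{k\ell}>d_k$ for all such $k$, then all indices are found with probability tending to one.*

*Proof.* Consider an ideal run in which all teachers use their true labels. If every decision in this run is correct, it coincides with the actual run. It therefore suffices to analyze the ideal run, where the codewords depend only on the labels.

Let $S$ be the sum of $\rho_{k\ell}^2$ over the packets used by $k$. Then $[w_k]_{\theta_k}$ is a sum of independent bounded terms with total mean $gS$. For fixed $\epsilon>0$, it exceeds $(1-\epsilon)gS$ with probability tending to one.

Given the labels, every other entry of $w_k$ is a combination of independent uniform signs whose squared coefficients sum to $S$. By Hoeffding's inequality, the probability that any of these entries reaches $(1-\epsilon)gS$ is at most

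$$M_k\,e^{-(1-\epsilon)^2g^2S/2}=M_k\,2^{-(1-\epsilon)^2\xi LS}.$$

Since $LS=(\sum_\ell\rho_{k\ell}^2b_{k\ell}+o(1))\log M$, this tends to zero for small $\epsilon$. ∎

*Proof of Theorem 1(a).* With $\tau_0=0$, formula (5) is equivalent to

$$\tau_k-\tau_{p(k)}=d_k/\rho_k^2-d_{p(k)}, \tag{9}$$

and the right side is nonnegative. Run the tree version with $s=c\tau$. An agent's own packets describe newer blocks than those it forwarded, so no agent accepts a block twice.

For an ancestor $\ell$ of $k$, let $\ell^+$ be the next agent on the path to $k$. Apart from $O(1)$ packets in transit, agent $k$ receives exactly the packets that $\ell$ originates between $t_\ell$ and $t_{\ell^+}$. Hence $b_{k\ell}=c(\tau_{\ell^+}-\tau_\ell)$. Correlations multiply along paths, so induction and (9) give

$$\sum_{\ell\text{ ancestor of }k}\rho_{k\ell}^2(\tau_{\ell^+}-\tau_\ell)=\rho_k^2\big(d_{p(k)}+\tau_k-\tau_{p(k)}\big)=d_k. \tag{10}$$

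Lemma 1 applies whenever $c\xi>1$. The two quantizers of Sec. II give the two claims. ∎

*Proof of achievability in Theorem 2.* Run the graph version with $s=(1+C\beta)u/\beta^2$ and $\xi\ge1-\beta$. For neighbors, $b_{k\ell}=(s_k-s_\ell)_+$ and $\rho_{k\ell}=\beta a_{k\ell}+O(\beta^2)$. By (7),

$$\xi\sum_\ell\rho_{k\ell}^2b_{k\ell}\ge(1+C\beta)(1-O(\beta))\,d_k.$$

This exceeds $d_k$ when $C$ is large and $\beta$ is small. ∎

### C. The masking principle

It suffices to treat deterministic strategies, since randomized ones are mixtures of them. We give the agents all $n$ samples in advance. The last sample is reserved for testing and is not used in any message.

Let $\Gamma_k\in\{\pm1\}^n$ collect the labels of agent $k$, and let $\Gamma=(\Gamma_k)_k$. Let $X_k$ be the agent's data: an $n\times M_k$ sign matrix if $k$ is unlabeled, and $\Gamma_k$ otherwise. Let $\Pi^t$ be all bits sent through iteration $t$.

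We measure information by a variant of the spectral information rate [16]. Consider a sequence, indexed by $M$, of pairs $(Y,W)$ with law $P$, where $Y\in\{\pm1\}^n$ and $W$ takes finitely many values. Define $J(Y;W)$ as the infimum of the $\alpha\ge0$ for which some sequence of probability laws $Q$ satisfies

$$\sum_{y,w}\big(P(y,w)-M^\alpha2^{-n}Q(w)\big)_+\to0. \tag{11}$$

If $Y$ is uniform and independent of $W$, then $J(Y;W)=0$.

**Lemma 2**

*(a) Changing $P$ by $o(1)$ in total variation does not change $J$.*

*(b) Replacing $W$ by a function of $W$ does not increase $J$. Appending $(b+o(1))\log M$ bits to $W$ increases $J$ by at most $b$.*

*(c) Let $Y'$ be obtained from $Y$ by i.i.d. flips of probability $(1-\rho)/2$ that are independent of $(Y,W)$. Then $J(Y';W)\le\rho^2J(Y;W)$.*

*Proof.* Part (a) is immediate. For the first claim in (b), take the image of $Q$ under the function. For the second, multiply $Q$ by the uniform law on the new bits, and use $\sum_i(x_i-\lambda)_+\le(\sum_ix_i-\lambda)_+$ for $x_i,\lambda\ge0$.

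Part (c) uses hypercontractivity, in the spirit of [17]. Take $\alpha>J(Y;W)$. Averaging $Q$ with the law of $W$ costs only a factor of two, so we may assume that (11) holds with $Q(w)\ge P(w)/2$. Put

$$\phi_w(y)=\min\{2^nP(y,w)/Q(w),\,M^\alpha\}.$$

Under the uniform law on the cube, $\mathbb E\phi_w\le2$.

Let $T_\rho$ be the operator that averages over the flips. The Bonami–Beckner inequality [18] states that $\|T_\rho\phi\|_q\le\|\phi\|_{q_0}$ for $q>1$ and $q_0=1+\rho^2(q-1)$. Hence

$$\mathbb E(T_\rho\phi_w)^q\le\big(2M^{\alpha\rho^2(q-1)}\big)^q.$$

Up to mass $o(1)$, the law of $(Y',W)$ is $2^{-n}Q(w)\,T_\rho\phi_w(y)$. Since $(x-\lambda)_+\le x^q\lambda^{1-q}$, the sum (11) for $(Y',W)$ with exponent $\alpha'$ is at most

$$o(1)+2^qM^{-(q-1)(\alpha'-q\rho^2\alpha)}.$$

Thus $J(Y';W)\le q\rho^2\alpha$. Let $q\downarrow1$ and $\alpha\downarrow J(Y;W)$. ∎

To *mask* an unlabeled agent is to replace its matrix by an independent uniform one, leaving the labels and the strategy unchanged. Given a schedule, number the unlabeled agents $1,\dots,K$ so that $s_1\le\dots\le s_K$. Let $P_k$ be the law under which agents $k,\dots,K$ are masked. The true law is $P_{K+1}$.

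Let $V_k$ consist of the bits that $k$ sends and hears through $t_k$, together with its test prediction $\widehat\gamma_k$. Call agent $k$ **starved** if $J(\Gamma_k;V_k)<d_k$ under $P_k$.

**Lemma 3 (Masking)** *If $k$ is starved, the laws of $\big(\Gamma,(X_\ell)_{\ell\ne k},\Pi^{t_k},\widehat\gamma_k\big)$ under $P_k$ and $P_{k+1}$ differ by $o(1)$ in total variation.*

*Proof.* Let $\mu$ be the uniform law on $n\times M_k$ sign matrices. For a value $v$ of $V_k$, let $A_v$ be the set of matrices with which agent $k$, on hearing the incoming bits of $v$, produces the outgoing bits and the prediction of $v$. Let $f_j^v$ be the density of column $j$ under $\mu(\cdot\mid A_v)$, relative to the uniform law.

Fix the labels, the other agents' data, and a transcript consistent with those data. This transcript and a given prediction occur exactly when $X_k\in A_v$, for the corresponding $v$. This event has probability $\mu(A_v)$ under $P_k$. Under $P_{k+1}$, given $\theta_k=j$, it has probability $\mu(A_v)f_j^v(\Gamma_k)$. The likelihood ratio is therefore

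$$F^v(\Gamma_k)=\frac1{M_k}\sum_jf_j^v(\Gamma_k), \tag{12}$$

and the total variation distance equals $\mathbb E_{P_k}\big(1-F^{V_k}(\Gamma_k)\big)_+$.

For $x\ge0$ we have $(1-x)_+^2\le2(x\ln x-x+1)$. Convexity and the superadditivity of relative entropy over independent columns then give, for uniform $y$,

$$\mathbb E_y\big(1-F^v(y)\big)_+^2\le\frac2{M_k}\sum_j\mathbb E_y\big[f_j^v\ln f_j^v\big]\le\frac2{M_k}\ln\frac1{\mu(A_v)}. \tag{13}$$

The variable $V_k$ has at most $B=Nt_k+1$ bits, and $P_k(V_k=v)\le\mu(A_v)$. The values $v$ with $\mu(A_v)<2^{-2B}$ thus have total probability at most $2^{-B}=o(1)$. For all other values, (13) is at most $4B/M_k$.

Since $k$ is starved, there is $\alpha<d_k$ such that the law of $(\Gamma_k,V_k)$ under $P_k$ is bounded by $M^\alpha2^{-n}Q(v)$ after removing mass $o(1)$. Apply the Cauchy–Schwarz inequality to the remaining measure. The distance is at most

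$$o(1)+\big(4B\,M^{\alpha-d_k}\big)^{1/2},$$

which tends to zero because $B=O(\log M)$. ∎

Averaging over columns is a standard device in pointer chasing, and the use of a quadratic divergence in (13) is close to that of Yehudayoff [19]. Combining it with (11) places the threshold at exactly $\log M_k$ bits.

**Lemma 4**

*(a) If $j\le k$ and agents $j,\dots,k-1$ are starved, then the laws of $\big(\Gamma,\Pi^{t_j},(X_\ell)_{\ell\notin\{j,\dots,k-1\}}\big)$ under $P_j$ and $P_k$ differ by $o(1)$.*

*(b) If all unlabeled agents are starved, then $\mathrm{err}_k\to\frac12$ for each of them.*

*Proof.* Part (a) follows from Lemma 3 and the triangle inequality, because the deadlines are nondecreasing.

For (b), note that $\widehat\gamma_k$ is a function of $(X_k,\Pi^{t_k})$. By (a), the law of $(\Gamma,\widehat\gamma_k)$ changes by $o(1)$ from $P_{K+1}$ to $P_{k+1}$. By Lemma 3, it changes by $o(1)$ from $P_{k+1}$ to $P_k$. Under $P_k$, the prediction is independent of the test label. ∎

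### D. The converse on trees

*Proof of Theorem 1(b).* Take $s=c\tau$. By (9), we can number the agents so that parents precede children. The whole subtree rooted at $k$ is then masked under $P_k$. Let $Z_k$ be the data of this subtree, and let $\Pi_\ell^t$ be the bits sent by agent $\ell$ through iteration $t$. Writing $p=p(k)$, we prove by induction on $k$ that

$$J\big(\Gamma_k;\,Z_k,\Pi_p^{t_k}\big)\le c\,d_k\quad\text{under }P_k. \tag{14}$$

The subtree hears the rest of the network only through $p$. Everything it does through $t_k$ is therefore a function of $(Z_k,\Pi_p^{t_k})$. In particular, (14) implies that $k$ is starved.

Assume (14) for all earlier agents. We first claim that

$$J\big(\Gamma_p;\,Z_k,\Pi_p^{t_p}\big)\le c\,d_p\quad\text{under }P_k. \tag{15}$$

If $p$ is the root, then $t_p=0$ and $Z_k$ is independent of $\Gamma_p$, so (15) holds. Otherwise, $(Z_k,\Pi_p^{t_p})$ is a function of $(Z_p,\Pi_{p(p)}^{t_p})$. The induction hypothesis and Lemma 2(b) give the bound under $P_p$. Lemmas 4(a) and 2(a) transfer it to $P_k$.

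Agent $p$ sends only $t_k-t_p$ further bits by iteration $t_k$. By Lemma 2(b) and (9),

$$J\big(\Gamma_p;\,Z_k,\Pi_p^{t_k}\big)\le c\,(d_p+\tau_k-\tau_p)=c\,d_k/\rho_k^2.$$

Under $P_k$, the flips on the edge $(p,k)$ are independent of $\Gamma_p$ and all the data, because every agent below that edge is masked. Lemma 2(c) now gives (14), and Lemma 4(b) gives futility. No bound on $n$ was used. ∎

### E. The converse under weak coupling

On a general graph, several teachers can coordinate their messages. We must show that their contributions still only add.

*Proof of futility in Theorem 2.* Take $s=(1-C\beta)u/\beta^2$, fix $m$, and let $n=m\max_\ell t_\ell+1$. Then $n/\log M$ tends to some $\bar n>0$. Suppose that agents $1,\dots,k-1$ are starved. Work under $P=P_k$, and write $\Pi=\Pi^{t_k}$. We show that

$$J(\Gamma_k;\Pi)\le\beta^2\sum_\ell(a_{k\ell}^2+C_1\beta)(s_k-s_\ell)_+, \tag{16}$$

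where $C_1$ depends only on the family (6).

By (7), the right side equals $(1-C\beta)\big(d_k+C_1\beta\sum_\ell(u_k-u_\ell)_+\big)$, which is below $d_k$ for large $C$. Since $V_k$ is determined by $\Pi$ and one more bit, $k$ is then starved. Induction and Lemma 4(b) complete the proof.

To prove (16), put $b_\ell=(t_k-t_\ell)_+$ and $r_\ell=\lim b_\ell/n=(s_k-s_\ell)_+/\bar n$.

*Step 1: Only bits sent after an agent's deadline count.* The transcript law factors as

$$P(\pi\mid\Gamma)=\prod_\ell g_\ell(\pi\mid\Gamma_\ell). \tag{17}$$

Here $g_\ell$ is the conditional probability that $X_\ell$ makes agent $\ell$ send its bits of $\pi$ when it hears its neighbors' bits of $\pi$.

For unlabeled $\ell<k$, let $F_\ell$ be the likelihood ratio of $(\Gamma,\Pi^{t_\ell})$ under $P_{\ell+1}$ relative to $P_\ell$. The probability $P_{\ell+1}(F_\ell>2)$ is at most twice the total variation distance between these two laws, so it tends to zero. By Lemma 4(a), the event $G$ that all these ratios are at most 2 satisfies $P(G)\to1$.

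For any agent $\ell$, let $S_\ell(\pi\mid\Gamma_{-\ell})$ be the transcript law when $\ell$ uses masked data through $t_\ell$ and sends fair coin flips afterwards. This law does not depend on $\Gamma_\ell$. On $G$,

$$P(\pi\mid\Gamma)\le2^{b_\ell+1}S_\ell(\pi\mid\Gamma_{-\ell}). \tag{18}$$

For unlabeled $\ell<k$, this follows by dropping from $g_\ell$ the constraints after $t_\ell$. What remains is $F_\ell$ times the corresponding probability for masked data. For labeled $\ell$, use $g_\ell\le1$. For masked $\ell$, the two transcript laws coincide.

*Step 2: Making the labels conditionally independent.* Choose $\eta=O(\beta)$ with $p_\beta\ge(1-\eta)2^{-N}$. Pass each vector $\gamma(i)$ through an independent channel that outputs $W(i)=*$ with probability $(1-\eta)2^{-N}/p_\beta(\gamma(i))$, and $W(i)=\gamma(i)$ otherwise.

Then $P(W(i)=*)=1-\eta$, and given this event $\gamma(i)$ is uniform. The vectors $\Gamma_\ell$ are thus independent given $W=(W(i))_i$. By (17), they are also independent given $(\Pi,W)$.

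*Step 3: Conditioning.* We use a change of measure in the manner of Tyagi and Watanabe [20]. Let $0\le\alpha<J(\Gamma_k;\Pi)$; if no such $\alpha$ exists, (16) is trivial. Take $Q$ in (11) to be the law of $\Pi$. Along a subsequence, the event

$$E=G\cap\{P(\Gamma_k\mid\Pi)>M^\alpha2^{-n}\}$$

then has probability bounded away from zero. Let $\widetilde P=P(\cdot\mid E)$, so that $D(\widetilde P\|P)=O(1)$. Entropies under $\widetilde P$ satisfy

$$H(\Gamma_k\mid\Pi)\le n-\alpha\log M, \tag{19}$$

$$H(\Gamma_\ell\mid\Pi,W)\ge(1-\eta)n-b_\ell-o(n), \tag{20}$$

$$\sum_\ell H(\Gamma_\ell\mid\Pi,W)-H(\Gamma\mid\Pi,W)=O(1). \tag{21}$$

For (19), each transcript leaves at most $2^nM^{-\alpha}$ possible values of $\Gamma_k$ on $E$.

For (20), inequality (18) shows that the divergence of $\widetilde P$ from the law $P(\Gamma,W)S_\ell(\pi\mid\Gamma_{-\ell})$ is at most $b_\ell+O(1)$. Under the latter law, $\Gamma_\ell$ given $(\Gamma_{-\ell},\Pi,W)$ is uniform on $2^{n_*}$ values, where $n_*$ counts the symbols $*$ in $W$. The chain rule for divergence gives

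$$\widetilde{\mathbb E}n_*-H(\Gamma_\ell\mid\Gamma_{-\ell},\Pi,W)\le b_\ell+O(1).$$

Moreover $\widetilde{\mathbb E}n_*=(1-\eta)n+o(n)$, by the law of large numbers and the lower bound on $P(E)$. This proves (20).

For (21), the left side is the least conditional divergence of $\widetilde P$ from any law that makes the $\Gamma_\ell$ independent given $(\Pi,W)$. By Step 2, $P$ is such a law.

*Step 4: Reduction to one sample.* Let $I$ be an independent uniform sample index, and put

$$\gamma=\gamma(I),\qquad\omega=W(I),\qquad U=\big(I,\Pi,(\gamma(i))_{i<I},(W(i))_{i\ne I}\big).$$

Since $E$ does not involve $W$, the variables $U-\gamma-\omega$ form a Markov chain under $\widetilde P$, with the channel of Step 2. The law of $\gamma$ tends to $p_\beta$, because its divergence from $p_\beta$ is at most $D(\widetilde P\|P)/n$. The chain rule gives

$$nH(\gamma_k\mid U)\le H(\Gamma_k\mid\Pi),\qquad nH(\gamma_\ell\mid U,\omega)\le H(\Gamma_\ell\mid\Pi,W),$$

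and

$$H(\Gamma\mid\Pi,W)=nH(\gamma\mid U,\omega)\le\sum_\ell nH(\gamma_\ell\mid U,\omega)\le\sum_\ell H(\Gamma_\ell\mid\Pi,W).$$

By (21), both inequalities in the last line are tight up to $O(1)$. The second is tight term by term, since it holds term by term.

Replace $U$ by the posterior law of $\gamma$ given $U$, which lies in a compact simplex. Each single-sample entropy above is the expectation of a continuous function of this posterior. Passing to a weakly convergent subsequence, we obtain a Markov chain $U-\gamma-\omega$ with the same channel and with $\gamma\sim p_\beta$. In this limit, the $\gamma_\ell$ are independent given $(U,\omega)$, and

$$H(\gamma_\ell\mid U,\omega)\ge1-\eta-r_\ell,\qquad1-H(\gamma_k\mid U)\ge\alpha/\bar n. \tag{22}$$

*Step 5: The contributions are orthogonal.* Let $\mathbb E_*$ denote expectation given $\omega=*$, and let $x_\ell=\mathbb E_*[\gamma_\ell\mid U]$. A sign with mean $x$ has entropy at most $1-x^2/(2\ln2)$. Hence (22) gives

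$$\mathbb E_*x_\ell^2\le\frac{2\ln2}{1-\eta}\,r_\ell. \tag{23}$$

In particular, $x_k=0$. Since $\gamma$ is uniform given $\omega=*$, conditional independence gives

$$\mathbb E_*x_\ell x_{\ell'}=\mathbb E_*\gamma_\ell\gamma_{\ell'}=0\qquad(\ell\ne\ell'). \tag{24}$$

By the Markov property and Bayes' rule, the law of $U$ given $\gamma$ has density $\prod_\ell(1+\gamma_\ell x_\ell)$ relative to its law given $\omega=*$. The unconditional law of $U$ therefore has density $Z$, and $\mathbb E[\gamma_k\mid U]=A/Z$, where

$$Z=\sum_\gamma p_\beta(\gamma)\prod_{\ell\ne k}(1+\gamma_\ell x_\ell)\ge1-\eta,$$

$$A=\sum_\gamma p_\beta(\gamma)\,\gamma_k\prod_{\ell\ne k}(1+\gamma_\ell x_\ell)=\beta\sum_\ell a_{k\ell}x_\ell+O(\beta^2\|x\|).$$

The expansion of $A$ follows from (6) and $\mathbb E\gamma_k=0$. A sign with small mean $z$ has entropy $1-(1+O(z^2))z^2/(2\ln2)$. Since $A/Z=O(\beta)$, relations (23) and (24) yield

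$$1-H(\gamma_k\mid U)\le\frac{1+O(\beta)}{2\ln2}\,\mathbb E_*A^2\le\beta^2\sum_\ell(a_{k\ell}^2+C_1\beta)\,r_\ell.$$

Combine this with (22), multiply by $\bar n$, and let $\alpha\uparrow J(\Gamma_k;\Pi)$. This proves (16). ∎

### F. General classifiers

*Proof of Theorem 3(a).* Fix a shortest-path forest rooted at $\mathcal L$, and let $r=\max\{1,\lfloor1/(2(1-\rho))\rfloor\}$. Agents whose depth is a multiple of $r$ are teachers. The others forward the bits of their parents.

Each unlabeled agent $k$ trains on the predictions $y$ of the nearest teacher $\ell$ strictly above it. If $r=1$, then $\rho_{k\ell}\ge\rho$. Otherwise, a union bound along the path gives $\rho_{k\ell}\ge1-r(1-\rho)\ge\frac12$. In both cases $\rho_{k\ell}\ge\rho/2$.

The training step is the co-training argument of [5]. Suppose that the teacher applies a fixed rule with error $e_\ell\le\frac14$ to fresh samples. By Assumption 1, any rule $\psi$ of agent $k$ with error $e(\psi)$ satisfies

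$$\operatorname{Cov}\big(y,\psi(h_k)\big)=(1-2e_\ell)\,\rho_{k\ell}\,\big(1-2e(\psi)\big).$$

The first two factors have product at least $\rho/4$. With $n$ samples, the VC inequality [21] bounds the deviation of all empirical covariances by $O\big(\sqrt{(d+\log(N/\delta))/n}\big)$, with probability at least $1-\delta/(2N)$. Maximizing the empirical covariance therefore gives error at most $\epsilon$ from

$$n_\epsilon=O\big((d+\log(N/\delta))/(\rho^2\epsilon^2)\big)$$

samples.

Labeled teachers send their labels. Each unlabeled teacher trains on $n_{1/4}$ samples and then teaches with the resulting fixed rule. Every unlabeled agent trains its final rule on $n_\epsilon$ samples. All of these at most $2N$ trainings succeed with probability at least $1-\delta$, and agent $k$ finishes by iteration

$$(D_k/r)\,n_{1/4}+n_\epsilon+O(D_k).$$

Since $1/r\le4(1-\rho)\le4(1-\rho^2)$, this gives (8). ∎

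*Proof of Theorem 3(b).* Use Assumption 2 with $M=2^d$ and $d_k=1$. The $2^d$ coordinate rules form a class of VC dimension at most $d$. Let $Y_0$ be uniform on $\{\pm1\}^n$, and obtain $Y_j$ from $Y_{j-1}$ by independent flips of probability $(1-\rho)/2$. Set $\Gamma_k=Y_{D_k}$. Adjacent labels then have correlation $\rho$ or $1$.

Put $\sigma_0=0$ and $\sigma_j=c\,(1+j(\rho^{-2}-1))/\Delta$ for $j\ge1$. Take $s_k=\sigma_{D_k}$, and suppose that all agents before $k$ are starved. Let $W_j$ consist of $X_k$ and the bits heard by $k$ through iteration $\lfloor\sigma_j\log M\rfloor$. We show by induction on $j$ that, under $P_k$,

$$J(Y_j;W_j)\le c\qquad(1\le j\le D_k).$$

We have $J(Y_0;W_0)=0$, and agent $k$ hears at most $\Delta$ bits per iteration. Lemma 2(b) therefore gives $J(Y_{j-1};W_j)\le c\rho^{-2}$, both for $j=1$ and in the inductive step.

Let $k'$ be the first agent at distance $j$. By Lemma 4(a), the laws of $(Y_{j-1},Y_j,W_j)$ under $P_k$ and $P_{k'}$ differ by $o(1)$. Under $P_{k'}$, all agents at distance at least $j$ are masked, so the flips that produce $Y_j$ are independent of $(Y_{j-1},W_j)$. Lemma 2(a) and (c) now give $J(Y_j;W_j)\le c$.

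Since $V_k$ is a function of $W_{D_k}$, agent $k$ is starved. Lemma 4(b) completes the proof. ∎

## IV. Illustrative examples

### A. A line of agents

Consider a line with $d_k=1$ and a common correlation $\rho<1$. Table I compares the optimal time with the times that Lemma 1 gives for the two simpler strategies of Sec. I.

The table also includes a fusion center that holds all the data and receives one sample per iteration. Such a center can identify $\theta_1,\theta_2,\dots$ successively from the same samples. By the proof of Lemma 1, $(2\ln2+o(1))\rho^{-2}\log M$ samples suffice, whatever the distance. The cost of decentralization therefore grows without bound along the line.

| Distance $D$ | 1 | 10 | 50 | 100 |
|---|---|---|---|---|
| Forwarding only, $\rho^{-2D}$ | 1.11 | 2.87 | 194 | 37,649 |
| Teaching only, $D\rho^{-2}$ | 1.11 | 11.1 | 55.6 | 111 |
| **Optimal, $1+D(\rho^{-2}-1)$** | **1.11** | **2.11** | **6.56** | **12.1** |
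| Fusion center, $m=1$ | 1.54 | 1.54 | 1.54 | 1.54 |

TABLE I: Learning times in units of $\log M$, computed from the formulas with $\rho^2=0.9$.

The exact constant in Theorem 1(a) uses large batches. They are not needed to attain the optimal time per hop.

**Corollary 1** *For every $c>1$ there is a constant $C'$, independent of the length of the line, such that the schedule $s_k=C'+c\,k(\rho^{-2}-1)$, $k\ge1$, is achievable with $m=1$.*

*Proof.* Choose a quantizer and an integer $r$ with $c\,\xi(1-\rho^{2r})>1$. Under the schedule $c\tau$, the accepted packets of any one teacher describe at most $c\rho^{-2}(\nu/L)\log M+O(1)$ samples.

First collect $r$ disjoint pools of this size. Then run Algorithm 1, with teacher $\ell$ drawing its blocks from pool $\ell\bmod r$. Each agent uses only the packets of its $r$ nearest ancestors, so its blocks are disjoint. The truncated sum in (10) is at least $1-\rho^{2r}$, and Lemma 1 applies. ∎

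Together with Theorem 1(b), this shows that with one sample and one bit per iteration, the optimal asymptotic speed of learning is $\rho^2/((1-\rho^2)\log M)$ hops per iteration.

### B. Networks with cycles

Take a triangle with unit weights, one labeled agent, and $(d_1,d_2)=(1,3)$. Equation (7) gives $u_1=1$ and $u_2=2$. Without agent 1, agent 2 would have $u_2=3$. An unlabeled agent with few features thus speeds up a neighbor with many, even though that neighbor is adjacent to the labels.

Next, take layers of $w$ agents each, with the first layer labeled, consecutive layers fully connected by unit weights, and $d_k=1$. Then $u_k=D_k/w$. Learning times therefore depend on the number of routes to the labels as well as on their length.

## V. Conclusion

We determined how soon unlabeled agents can learn under the best possible cooperation. The answer is a series-resistance formula on trees and an eikonal equation on weakly coupled graphs. For general classifiers on bounded-degree graphs, it is of the order of the VC dimension times one plus the path resistance.

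The lower bounds hold for fixed networks as the dimension grows. They concern features that reveal nothing without outside help, and features with cluster structure may allow faster learning. The exact constant remains open for strongly coupled graphs with cycles or several labeled agents, and for trees that violate the dimension condition in Assumption 3.

## References

[1] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, 2014.

[2] R. Nassif, S. Vlaski, C. Richard, J. Chen, and A. H. Sayed, "Multitask learning over graphs: An approach for distributed, streaming machine learning," *IEEE Signal Process. Mag.*, vol. 37, 2020.

[3] E. Rizk, R. Nassif, and A. H. Sayed, "Network classifiers with output smoothing," arXiv:1911.04870, 2019.

[4] M. Issa, R. Nassif, E. Rizk, and A. H. Sayed, "Decentralized semi-supervised learning over multitask graphs," in *Proc. Asilomar Conf. Signals Syst. Comput.*, 2022.

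[5] A. Blum and T. Mitchell, "Combining labeled and unlabeled data with co-training," in *Proc. COLT*, 1998.

[6] M. Kearns, A. Roth, and E. Ryu, "Networked information aggregation via machine learning," in *Proc. SODA*, 2026.

[7] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam, "Finite-sample and communication-efficient networked information aggregation," arXiv:2611.11032, 2026.

[8] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[9] M. B. Westover and J. A. O'Sullivan, "Achievable rates for pattern recognition," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[10] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[11] S. Assadi, Y. Chen, and S. Khanna, "Polynomial pass lower bounds for graph streaming algorithms," in *Proc. STOC*, 2019.

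[12] O. Fischer, R. Oshman, A. Rosén, and T. Roth, "Pointer chasing with unlimited interaction," arXiv:2508.19158, 2025.

[13] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[14] S. C. Draper, L. Liu, A. F. Molisch, and J. S. Yedidia, "Cooperative transmission for wireless networks using mutual-information accumulation," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[15] J. Calder and M. Ettehad, "Hamilton-Jacobi equations on graphs with applications to semi-supervised learning and data depth," arXiv:2202.08789, 2022.

[16] T. S. Han, *Information-Spectrum Methods in Information Theory*. Springer, 2003.

[17] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[18] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014, Chs. 9–10.

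[19] A. Yehudayoff, "Pointer chasing via triangular discrimination," *Combin. Probab. Comput.*, vol. 29, 2020.

[20] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[21] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.
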